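\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title[Curvature from an unweighted graph]{Ricci and scalar curvature from the Ollivier-Ricci curvatures of an unweighted graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\TSC}{\operatorname{TSC}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inp}{\xrightarrow{\p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
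\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We show that the combinatorial Ollivier-Ricci curvature of a random geometric graph, computed from one-hop neighborhoods and the hop distance, recovers the curvature of the underlying manifold. On edges that lie in a unique shortest path of length two, it converges after rescaling to Ricci curvature, with one constant factor where that curvature is positive and another where it is negative. A weighted sum over these edges converges to scalar curvature. No edge lengths are used, the graph may be built from ambient Euclidean distances, and a degree correction removes the effect of an unknown sampling density. We also find the sharp exponent of the connection threshold at which positive Ricci curvature makes every edge positively curved.
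\end{abstract}

\maketitle

\section{Introduction}

The Ricci curvature of a Riemannian manifold $M$ is a quadratic form on each tangent space that records whether nearby geodesics converge or spread on average. Its trace is the scalar curvature $S$. Both are second-order effects: at length scale $\eps$, they change distances by a relative amount of order $\eps^2$.

Ollivier \cite{Oll} used optimal transport to extend Ricci curvature to graphs. On a simple graph $G$, the Ollivier-Ricci curvature (ORC) of an edge is
\begin{equation}\label{eq:orc}
\kappa(x,y)=1-W_1^G(\mu_x^G,\mu_y^G)\,.
\end{equation}
Here $\mu^G_x$ is uniform on the neighbors of $x$, and the Wasserstein distance $W_1^G$ charges one unit per edge traversed. This \emph{combinatorial} ORC and its lazy variants are the standard versions in graph theory \cite{LLY,JL,BM,BCLMP} and in learning on graphs \cite{Ngu,MN}. The only distances that enter \eqref{eq:orc} are $0$, $1$, $2$ and $3$, so it is not evident that $\kappa$ can register a second-order effect.

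The known convergence theorems concern other versions of ORC. Van der Hoorn, Lippner, Trugenberger and Krioukov \cite{HLTK} proved convergence to Ricci curvature on random geometric graphs whose edges are weighted by geodesic length. On surfaces they also treated the hop distance, but for nodes a diverging number of hops apart and for balls of diverging hop radius. Garc\'ia Trillos and Weber \cite{GTW} obtained non-asymptotic bounds from edge lengths that are accurate to fourth order, a requirement that ambient Euclidean distances do not meet. Geometry can also be inferred by other means, such as ball volumes \cite{HB1} or reconstruction of the metric \cite{HJM}. To our knowledge, however, no earlier theorem relates \eqref{eq:orc} itself to the Ricci tensor.

Our starting point is the work of Hickok and Blumberg \cite{HB}. For graphs with geodesic edge lengths, they proved that the mean ORC at a node converges after rescaling to scalar curvature, provided each edge is weighted by its squared length. They argued that long edges are the informative ones, since overlapping neighborhoods make short edges positively curved on any manifold. For an unweighted graph they proposed taking all weights to be $1$. This gives the plain mean of the incident curvatures, in the spirit of \cite{San}, and they noted that its convergence was unknown.

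\subsection*{Contributions}

We show that the plain mean does not recover scalar curvature on unweighted graphs (Corollary~\ref{cor:mean}), and that the preference for long edges can be made into a definition that does. At order $\eps^2$, only edges of nearly maximal length are free of the effect of overlap. Such edges can be recognized from the graph alone.

Call a path $(x,y,z)$ \emph{taut} if it is the unique shortest path from $x$ to $z$. Equivalently, $x$ and $z$ are distinct and nonadjacent, and $y$ is their only common neighbor. Let $\cT(x)$ be the set of taut paths that start at $x$.

Let $n=\dim M$, let $\omega_k$ be the volume of the unit ball of $\R^k$, and put
\[
\pi_k(s)=\frac{\omega_{k-1}}{\omega_k}(1-s^2)_+^{(k-1)/2}\,,\qquad Q_k(s)=\sum_{j\in\Z}\pi_k(s+j)\,.
\]
Thus $\pi_k$ is the density of one coordinate of a uniform point in that ball, and $Q_k$ is the density of its fractional part. Set
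\[
a_n=\min Q_{n+2}\,,\qquad b_n=\max Q_{n+2}\,,\qquad
\hat\kappa=\begin{cases}\kappa/a_n\,,&\kappa\ge0\,,\\ \kappa/b_n\,,&\kappa<0\,.\end{cases}
\]
We define the curvature of a taut path and the \emph{taut scalar curvature} of a node by
\begin{align*}
R(x,y,z)&=2(n+2)\,\hat\kappa(x,y)+2\log\frac{\deg(x)\deg(z)}{\deg(y)^2}\,,\\
\TSC(x)&=\frac{n}{|\cT(x)|}\sum_{(x,y,z)\in\cT(x)}R(x,y,z)\,,
\end{align*}
with $\TSC(x)=0$ if $\cT(x)$ is empty. These depend only on the abstract graph and on $n$. The logarithmic term may be omitted when the sampling is uniform.

Let $G_N$ be the unweighted graph on $N$ samples from a smooth positive density $\rho$ on a closed manifold $M$, with two samples joined when their distance $d$ is less than $\eps=N^{-\alpha}$. The distance may be geodesic or ambient Euclidean; see Section~\ref{sec:background}. Write $v_{xy}$ for the unit tangent vector at $x$ that points to $y$, and let
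\[
\alpha_n=\frac1{\max\{n+4,\ 2n+1\}}\,.
\]

\begin{theorem}[Theorem~\ref{thm:main}]
If $0<\alpha<\alpha_n$ and $x_N$ is a uniformly chosen node, then
\[
\max_{(x,y,z)\ \mathrm{taut}}\big|\eps^{-2}R(x,y,z)-\Ric_x(v_{xy},v_{xy})\big|\inp0\,,\qquad \eps^{-2}\TSC(x_N)-S(x_N)\inp0\,.
\]
\end{theorem}

The factor $\eps^{-2}$ only fixes the unit of length, which the graph cannot know. For comparison, the scalar curvature theorem of \cite{HB} uses exact geodesic edge lengths, uniform sampling, and $\alpha<1/(6n)$.

The proof rests on an asymptotic formula for the combinatorial ORC of every long edge. Define $\Ric^\rho=\Ric-2\nabla^2\log\rho$, the \emph{slack} $\tau_{xy}=1-d(x,y)/\eps$, and
\[
\Phi(\tau,K)=\min_{0\le s\le1}\Big\{\tau\,Q_n(s)+\frac{K}{2(n+2)}\,Q_{n+2}(s)\Big\}\,.
\]

\begin{theorem}[Theorem~\ref{thm:edge}]
If $0<\alpha<\alpha_n$, then with high probability, uniformly over the edges as $\tau_{xy}\to0$ and $N\to\infty$,
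\[
\kappa(x,y)=\Phi\big(\tau_{xy},\,\eps^2\Ric^\rho_x(v_{xy},v_{xy})\big)+o(\tau_{xy}+\eps^2)\,.
\]
Edges with slack bounded away from zero have curvature bounded below by a positive constant.
\end{theorem}

The minimum appears because the flat transport problem at zero slack is degenerate. Every staircase function $\lfloor u_1-s\rfloor$ is an optimal potential, and curvature selects the phase $s$. Consequently the limit is not linear in the Ricci curvature: $2(n+2)\Phi(0,K)$ equals $a_nK$ for $K\ge0$ and $b_nK$ for $K<0$, and $0<a_n<1<b_n$ in every dimension. For example, $a_3=15/16$ and $b_3=135/128$.

Comparison theorems for graphs assume a lower bound on the curvature of all edges. We identify the limit of the best such bound and show that the exponent $\alpha_n$ is sharp for it.

\begin{theorem}[Theorems~\ref{thm:min} and \ref{thm:sharp}]
Let $\lambda(x)$ be the least eigenvalue of $\Ric_x^\rho$. If $0<\alpha<\alpha_n$, then
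\[
\max_{x\in G_N}\Big|\eps^{-2}\min_{y\sim x}\kappa(x,y)-\Phi(0,\lambda(x))\Big|\inp0\,.
\]
If $\alpha_n<\alpha<1/n$, then $\eps^{-2}\min_{(x,y)\in E(G_N)}\kappa(x,y)\to-\infty$ in probability.
\end{theorem}

For instance, an unweighted random geometric graph on a uniformly sampled round sphere is positively curved on every edge when $\alpha<\alpha_n$, and has a negatively curved edge when $\alpha_n<\alpha<1/n$, in both cases with high probability. It also follows that every closed manifold of positive Ricci curvature is a scaling limit of simple graphs of positive ORC (Corollary~\ref{cor:GH}). All of these results hold for Lin--Lu--Yau curvature as well.

\section{Background and Assumptions}\label{sec:background}

\subsection{Riemannian geometry and curvature}

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$ with geodesic distance $d_M$. The letter $d$ denotes either $d_M$ or the Euclidean distance induced by a fixed smooth isometric embedding of $M$. In both cases $d\le d_M$, and
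\begin{equation}\label{eq:chord}
d_M(p,q)=d(p,q)\big(1+\ell(v_{pq})\,d(p,q)^2+O(d(p,q)^3)\big)
\end{equation}
for nearby points. Here $\ell=0$ in the first case, and $\ell(v)=|\mathrm{II}(v,v)|^2/24$ in the second, where $\mathrm{II}$ is the second fundamental form (see \cite[(18)]{GTW}). Positive constants $c,C$ and implied constants may depend on $M$, $d$, $\rho$ and $\alpha$.

Let $B$ be the open unit ball of $\R^n$, and write $u=u_1e_1+u^\perp$. Given an orthonormal basis of $T_oM$, the \emph{chart at $o$} is the map $u\mapsto\exp_o(\eps u)$ on $20B$. We identify points with their coordinates in a chart. There the metric tensor is $\eps^2(\delta_{ij}+O(\eps^2))$, and since $d^2$ is smooth near the diagonal,
\begin{equation}\label{eq:chart}
\eps^{-2}d(u,u')^2=|u-u'|^2+O(\eps^2)\qquad\text{in each $C^k$ norm.}
\end{equation}

We need the following classical expansion, in the form given by Ollivier.

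\begin{proposition}[{\cite[Proposition 6]{Oll}}]\label{prop:LC}
Let $x\ne y$ be nearby points, and let $A$ be the Jacobi operator $a\mapsto \operatorname{Rm}(a,v_{xy})v_{xy}$ on $T_xM$. If $a'\in T_yM$ is the parallel transport of a short vector $a\in T_xM$ along the geodesic from $x$ to $y$, then
\[
d_M(\exp_xa,\exp_ya')=d_M(x,y)\Big(1-\tfrac12\langle Aa,a\rangle+O\big(|a|^3+|a|^2d_M(x,y)\big)\Big)\,.
\]
\end{proposition}

The operator $A$ is symmetric, annihilates $v_{xy}$, and has trace $\Ric_x(v_{xy},v_{xy})$.

\subsection{Random geometric graphs}

Let $P$ be a probability measure on $M$ with a smooth positive density $\rho$. Fix $\alpha\in(0,1/n)$ and put $\eps=N^{-\alpha}$.

\begin{definition}
The graph $G_N$ has as its node set $V$ a collection of $N$ independent samples from $P$. Distinct nodes are adjacent, written $x\sim y$, when $d(x,y)<\eps$. Edges carry no weights, and $d_G$ is the hop distance.
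\end{definition}

We write $B_p=\{q:d(p,q)<\eps\}$ and $\mu_p^M=P(\,\cdot\mid B_p)$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$. Degrees have order $m$, and sampling errors will be measured by $\eta$, where
\[
m=N\eps^n\,,\qquad \delta=m^{-\min\{1/2,\;2/(n+1)\}}\,,\qquad \eta=(\log N)^2\,\delta\,.
\]
The exponent $\alpha_n$ is defined so that
\begin{equation}\label{eq:regimes}
\eta=o(\eps^2)\ \text{ if }\alpha<\alpha_n\,,\qquad\qquad \eps^2=o(\delta)\ \text{ if }\alpha>\alpha_n\,.
\end{equation}

The next two lemmas are proved in Appendix~\ref{sec:appendix}. Call a subset of $M$ \emph{round} if it is an arbitrary union of open $d$-balls with radii in $[\eps/2,\eps]$.

\begin{lemma}\label{lem:count}
With high probability, $|\#(V\cap Y)-NP(Y)|\le Cm\eta$ simultaneously for all sets $Y$ of $d$-diameter at most $3\eps$ that are Boolean combinations of three round sets. In particular, $\deg(x)=NP(B_x)(1+O(\eta))$ for all nodes $x$.
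\end{lemma}

\begin{lemma}\label{lem:fill}
With high probability, the following holds for all $p,q,p'\in M$ and $r,r'\in[\eps/2,\eps]$. If $d(p,q)<r$ and $d(q,p')<r'$, then at least two nodes $z$ satisfy $d(p,z)<r+\eta\eps$ and $d(z,p')<r'+\eta\eps$.
\end{lemma}

We also use \emph{Poisson approximation}: the nodes in a deterministic set $U$ can be coupled to equal a Poisson process of intensity $NP$ on $U$, except with probability at most $P(U)$. This follows from the total variation bound between binomial and Poisson laws \cite{BH}. For the Mecke formula and other standard properties of Poisson processes, see \cite{LP}.

\subsection{Ollivier-Ricci curvature}

The symbol $\kappa$ always refers to \eqref{eq:orc}. By Kantorovich duality,
\begin{equation}\label{eq:dual}
W_1^G(\mu_x^G,\mu_y^G)=\max\Big\{\int f\,d(\mu_y^G-\mu_x^G)\ :\ |f(z)-f(z')|\le1\text{ whenever }z\sim z'\Big\}\,,
\end{equation}
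and the maximum is attained by an integer-valued $f$ \cite[Lemma 3.3]{BCLMP}.

\begin{remark}
The Lin--Lu--Yau curvature \cite{LLY} of an edge lies between $\kappa(x,y)$ and $\kappa(x,y)+2/\max\{\deg x,\deg y\}$ \cite[Theorem 5.5]{BCLMP}. Since $1/m=o(\delta)$, it can replace $\kappa$ in all of our results.
\end{remark}

For comparison, we state the two closest earlier results. Neither is used in our proofs.

\begin{theorem}[{\cite[Theorem 3.5]{HLTK}}]
Let $M$ be an orientable surface, let $d=d_M$, and let the nodes form a uniform Poisson process with $N$ expected points. Suppose that $0<\beta<1/9$ and $3\beta<\alpha<(1-3\beta)/2$. Add a node $x$, and a node at distance $N^{-\beta}$ from $x$ in direction $v$. Let $\kappa'$ be the Ollivier curvature of this pair for the hop distance and the uniform measures on balls of $N^{\alpha-\beta}$ hops. Then $8N^{2\beta}\kappa'\to\Ric_x(v,v)$ in $L^1$.
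\end{theorem}

\begin{theorem}[\cite{HB}]
Let $\rho$ be constant, $d=d_M$, and $\alpha<1/(6n)$. Let $\kappa^{\mathrm{w}}$ be the ORC of $G_N$ when each edge is given its geodesic length. For a random node $x_N$,
\[
\frac{2(n+2)^2}{\eps^4\deg(x_N)}\sum_{y\sim x_N}d_M(x_N,y)^2\,\kappa^{\mathrm{w}}(x_N,y)-S(x_N)\inp0\,.
\]
\end{theorem}

\section{The mean Ricci curvature over taut paths converges to scalar curvature}\label{sec:taut}

As in \cite{HB}, we first treat the averaging step, with the true Ricci curvature in place of ORC. We show that taut paths are nearly straight, that their edges have almost no slack, and that their directions equidistribute. All three facts come from the shape of the lens $B_x\cap B_z$.

\begin{lemma}\label{lem:lens}
Work in the chart at $x\in M$, and let $z=tv$ with $|v|=1$ and $0\le t\le3$. There is $t_*=t_*(x,v)=2+O(\eps^2)$ such that $B_x\cap B_z$ is nonempty exactly when the depth $\beta=t_*-t$ is positive. In that case the lens lies within $O(\sqrt\beta+\eps^2)$ of $v$, contains a point $q$ with $d(x,q)\le(1-c\beta)\eps$, and has Lebesgue measure at least $c\beta^{(n+1)/2}$. Its measure is $(c_n+o(1))\beta^{(n+1)/2}$ as $\beta,\eps\to0$, uniformly in $x$ and $v$, where $c_n>0$ depends only on $n$.
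\end{lemma}

\begin{proof}
Take $v=e_1$. If $t$ stays a fixed distance from $2$, the claims follow by comparison with Euclidean balls. For $t$ near $2$, the lens is confined to a small neighborhood of $e_1$, where both boundaries are graphs over $u^\perp$. By \eqref{eq:chart}, the signed gap between the graphs is
\[
g(u^\perp,t)=2\sqrt{1-|u^\perp|^2}-t+O(\eps^2)\qquad\text{in }C^2.
\]
This function is uniformly concave in $u^\perp$. Its maximizer is $O(\eps^2)$, and its maximum decreases in $t$ at rate $1+O(\eps^2)$. Let $t_*$ be the value of $t$ at which the maximum vanishes. The maximum is then $(1+O(\eps^2))\beta$. Hence $g$ is positive only within $O(\sqrt\beta)$ of the maximizer, and there its Hessian in $u^\perp$ is $-2I+O(\beta+\eps^2)$. This locates the lens, and integrating $g_+$ gives its measure. For $q$, take the midpoint of the longest segment of the lens parallel to $e_1$.
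\end{proof}

\begin{lemma}\label{lem:straight}
Let $\alpha<\alpha_n$. With high probability, uniformly over all taut paths $(x,y,z)$,
\[
\tau_{xy}\le4\eta\,,\qquad v_{xy}=v_{xz}+o(1)\,,\qquad
\log\frac{\deg(x)\deg(z)}{\deg(y)^2}=\eps^2\,\nabla^2\log\rho\,(v_{xy},v_{xy})+o(\eps^2)\,.
\]
\end{lemma}

\begin{proof}
Work in the chart at $x$. Suppose that some $q\in B_x\cap B_z$ has $d(x,q)<(1-4\eta)\eps$. Then either $q$, or the point obtained by moving $q$ a coordinate distance $2\eta$ toward $z$, is at distance less than $(1-\eta)\eps$ from both $x$ and $z$. Lemma~\ref{lem:fill} gives two common neighbors of $x$ and $z$, a contradiction. So there is no such $q$. This proves $\tau_{xy}\le4\eta$, and by Lemma~\ref{lem:lens} the lens has depth $O(\eta)$. That lemma and \eqref{eq:regimes} now give
\[
y=v_{xz}+O(\sqrt\eta+\eps^2)=v_{xz}+o(\eps)\,,\qquad z=2v_{xz}+o(\eps)\,.
\]

Taylor expansion in normal coordinates, with \eqref{eq:chord}, gives
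\[
P(B_p)=\omega_n\eps^n\rho(p)\big(1+\eps^2k(p)+O(\eps^3)\big)
\]
for a smooth function $k$. By Lemma~\ref{lem:count}, the logarithm in the statement is therefore $\log\rho(x)-2\log\rho(y)+\log\rho(z)+o(\eps^2)$. With $H=\nabla^2\log\rho(x)$, this equals
\[
\eps\langle\nabla\log\rho(x),z-2y\rangle+\tfrac12\eps^2\big(H(z,z)-2H(y,y)\big)+o(\eps^2)=\eps^2H(v_{xy},v_{xy})+o(\eps^2)\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\alpha<\alpha_n$, and let $x=x_N$ be a uniformly chosen node. Then $\cT(x)$ is nonempty with high probability, and
\[
\frac{n}{|\cT(x)|}\sum_{(x,y,z)\in\cT(x)}\Ric_x(v_{xy},v_{xy})-S(x)\inp0\,.
\]
\end{lemma}

\begin{proof}
Condition on $x$. By Poisson approximation, we may assume that the other nodes in the chart at $x$ form a Poisson process of intensity $(N-1)P$. For a positive continuous function $\phi$ on the unit sphere, let $Y_\phi=\sum_{\cT(x)}\phi(v_{xz})$. Put $L(z)=(N-1)P(B_x\cap B_z)$. The Mecke formula gives
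\[
\E Y_\phi=(N-1)\int_{M\setminus B_x}\phi(v_{xz})\,L(z)e^{-L(z)}\,dP(z)\,.
\]
Parametrize $z$ by its direction and by the depth $\beta$ of its lens. By Lemma~\ref{lem:lens}, we always have $L\ge cm\beta^{(n+1)/2}$, and $L=(c_n+o(1))m\rho(x)\beta^{(n+1)/2}$ as $\beta\to0$. Rescaling $\beta$ by $(m\rho(x))^{-2/(n+1)}$ and applying dominated convergence, we find
\[
\E Y_\phi=(c_n'+o(1))\,(m\rho(x))^{(n-1)/(n+1)}\int_{S^{n-1}}\phi\,,\qquad c_n'>0\,.
\]

We bound the variance with the two-point Mecke formula. The diagonal term is $O(\E Y_\phi)$. Adding points $z,z'\notin B_x$ changes neither lens count, so pairs with disjoint lenses contribute nothing. For any other pair, the probability that both lenses contain exactly one point is at most
\[
\min\{L(z)e^{-L(z)},\,L(z')e^{-L(z')}\}\le e^{-L(z)/4}e^{-L(z')/4}\,.
\]
Pairs in which some depth exceeds $\eta$ contribute $O(N^2e^{-c(\log N)^3})$. If both depths are at most $\eta$ and the lenses meet, then the two directions differ by $o(1)$. The integral of $e^{-L/4}$ over $\beta>0$ is $O(m^{-2/(n+1)})$ in each direction, so these pairs contribute $o((\E Y_\phi)^2)$.

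Hence $Y_\phi/\E Y_\phi\inp1$, uniformly in the conditioning. Taking $\phi=1$ and $\phi=2+v_iv_j$ shows that the mean of $v_{xz}v_{xz}^T$ over $\cT(x)$ converges to $I/n$. By Lemma~\ref{lem:straight}, we may replace $v_{xz}$ by $v_{xy}$.
\end{proof}

\section{Transport with the hop cost on a manifold}\label{sec:continuum}

This section is deterministic. For $r>0$, let $\cL_r$ be the set of Borel functions $f\colon M\to\R$ such that $|f(p)-f(q)|\le1$ whenever $d(p,q)<r$. The continuum analogue of \eqref{eq:dual} is
\[
\cW_r(x,y)=\sup_{f\in\cL_r}\int f\,d(\mu_y^M-\mu_x^M)\,,
\]
which is nonincreasing in $r$. We expand $\cW_r$ for $r$ close to $\eps$. Explicit staircase potentials give the lower bound. For the upper bound, we classify the optimal potentials in flat space, and then use a rearrangement of the ball to convert small savings in length into savings in hops. The guiding principle, that the first variation of a maximum is a maximum over the unperturbed optimizers, is Danskin's \cite{Dan}.

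We consider a sequence of scales $\eps\to0$ and of pairs $x\ne y$ with $d(x,y)=(1-\tau)\eps$, where $0\le\tau<1$. Choose an orthonormal basis of $T_xM$ with $e_1=v_{xy}$, transport it in parallel to $y$, and work in the chart at $x$. With $A$ as in Proposition~\ref{prop:LC}, set
\[
\theta=\tau+\eps^2\,,\qquad H=\nabla^2\log\rho(x)\,,\qquad \sigma(u)=\tau+\tfrac12\eps^2\langle Au,u\rangle\,.
\]
For a function $\phi$ on $B$, write
\[
\Av[\phi]=\frac1{\omega_n}\int_B\phi\,du\,,\qquad I[\phi](s)=\frac1{\omega_n}\int_{B\cap\{u_1=s\}}\phi\,du^\perp\,.
\]
The mean of $\langle Au,u\rangle$ over the slice $B\cap\{u_1=s\}$ is $(1-s^2)\operatorname{tr}A/(n+1)$. Also $\pi_{n+2}=\frac{n+2}{n+1}(1-s^2)\pi_n$ and $\pi_{n+2}'=-(n+2)s\pi_n$. Therefore
\[
I[\sigma]=\tau\pi_n+\frac{\eps^2\Ric_x(e_1,e_1)}{2(n+2)}\pi_{n+2}\,,\qquad
\Av[\mathbf 1_{\{u_1>s\}}H(e_1,u)]=\frac{H(e_1,e_1)}{n+2}\pi_{n+2}(s)\,.
\]
Summing over integer shifts of $s$ gives
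\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma(s)&:=\sum_{j\in\Z}I[\sigma](s+j)-\eps^2\Av\big[\lfloor u_1-s\rfloor H(e_1,u)\big]\\
&\phantom{:}=\tau Q_n(s)+\frac{\eps^2\Ric^\rho_x(e_1,e_1)}{2(n+2)}Q_{n+2}(s)\,.
\end{split}
\end{equation}
In particular, $\min\Gamma=\Phi(\tau,\eps^2\Ric_x^\rho(e_1,e_1))$.

\subsection{Comparing the two balls}

The next lemma adapts Ollivier's parallel coupling and his signed-distance potential \cite{Oll} to both choices of $d$. A Hessian term as in (a) also appears for the geodesic transport cost \cite{ALP}.

\begin{lemma}\label{lem:compare}
Suppose that $\tau\to0$. There are maps $E_x,E_y\colon2B\to M$, a function $w$ on $2B$, and a function $\psi$ on the chart, with
\[
E_xu=u+O(\eps^2)\,,\quad E_yu=u+(1-\tau)e_1+O(\eps^2)\,,\quad w=1+O(\eps)\,,\quad \psi=u_1+O(\eps^2)
\]
in $C^2$, that have the following properties.
\begin{enumerate}
\item[(a)] If $f$ is Borel and $f=O(1)$ on the chart, then
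\begin{align*}
\int f\,d\mu_x^M&=\Av[(f\circ E_x)\,w]+O(\theta^{3/2})\,,\\
\int f\,d\mu_y^M&=\Av\big[(f\circ E_y)\,(w+\eps^2H(e_1,u))\big]+O(\theta^{3/2})\,.
\end{align*}
\item[(b)] If $u\in B$ and $|u'-u|=O(\theta)$, then
\[
\eps^{-1}d(E_xu,E_yu')=1-\sigma(u)+(u'-u)_1+O(\theta^{3/2})\,.
\]
\item[(c)] If $p,q$ lie in the chart and $d(p,q)<\eps$, then $|\psi(p)-\psi(q)|\le1$. For $u\in B$,
\[
\psi(E_yu)-\psi(E_xu)=1-\sigma(u)+O(\theta^{3/2})\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\ell$ at $x$ as a quartic polynomial $\ell_x$ on $\R^n$. Let $\Lambda u=(1+\eps^2\ell_x(u))u$, and put $E_pu=\exp_p(\eps\Lambda u)$ for $p=x,y$. The Christoffel symbols in the chart, and their derivatives, are $O(\eps^2)$. This gives the stated form of $E_x$ and $E_y$.

(a) By \eqref{eq:chord}, the ball $B_p$ has radial function $1+\eps^2\ell_p+O(\eps^3)$ in the chart at $p$, and $\ell_y=\ell_x+O(\eps)$. Thus $E_p^{-1}(B_p)$ differs from $B$ by a set of measure $O(\eps^3)$. For both $p=x$ and $p=y$, the pullback of $P$ by $E_p$ has density
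\[
\eps^n\rho(E_pu)\big(1-\tfrac16\eps^2\Ric_x(u,u)+O(\eps^3)\big)\det D\Lambda(u)\,.
\]
Let $w$ be the multiple of this density for $p=x$ that has $\Av[w]=1$. Taylor expansion gives
\[
\log\frac{\rho(E_yu)}{\rho(E_xu)}=\log\frac{\rho(y)}{\rho(x)}+(1-\tau)\eps^2H(e_1,u)+O(\eps^3)\,.
\]
Since $\Av[wH(e_1,u)]=O(\eps)$, the normalized density for $p=y$ is $w+\eps^2H(e_1,u)+O(\theta^{3/2})$.

(b) The pairs $(x,y)$ and $(E_xu,E_yu)$ have lengths that differ by $O(\eps^3)$, and directions that differ by $O(\eps)$ in the unit tangent bundle. By \eqref{eq:chord}, the ratio $d/d_M$ is the same for both pairs up to $O(\eps^3)$. Proposition~\ref{prop:LC} therefore gives
\[
\eps^{-1}d(E_xu,E_yu)=(1-\tau)\big(1-\tfrac12\eps^2\langle Au,u\rangle\big)+O(\eps^3)\,,
\]
which is the case $u'=u$. By \eqref{eq:chart}, the gradient of $\eps^{-1}d(E_xu,E_yu')$ in $u'$ at $u'=u$ is $e_1+O(\eps^2)$, and its second derivatives are bounded nearby.

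(c) Let $\eps\varphi$ be the signed geodesic distance to the local hypersurface $\exp_x(e_1^\perp)$, positive on the side of $y$. Then $\varphi=u_1+O(\eps^2)$ in $C^2$, and $\eps\varphi$ has unit Riemannian gradient. Given $p\ne q$ with $d(p,q)\le2\eps$, let $\beta$ be the Euclidean angle between $q-p$ and $e_1$. The geodesic from $p$ to $q$ makes an angle $\beta+O(\eps^2)$ with $\nabla\varphi$ along its whole length. Using \eqref{eq:chord}, we obtain
\[
\varphi(q)-\varphi(p)=\frac{d(p,q)}{\eps}\big(1+\ell_x(e_1)d(p,q)^2\big)\big(\cos\beta+O(\eps^2\beta+\eps^3)\big)\,.
\]
The last factor is at most $1+O(\eps^3)$ for every $\beta$. It equals $1+O(\eps^3)$ for the pair $(E_xu,E_yu)$, where $\beta=O(\eps^2)$. Together with (b), this shows that $\psi=\varphi/(1+\eps^2\ell_x(e_1)+C\eps^3)$ has both properties when $C$ is large enough.
\end{proof}

\subsection{Bounding $\cW_r$ from below}

\begin{lemma}\label{lem:stair}
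Suppose that $\tau\to0$. For $s\in[0,1]$, the function $f_s=\lfloor\psi-s\rfloor$ agrees on $B_x\cup B_y$ with a member of $\cL_\eps$, and uniformly in $s$,
\[
\int f_s\,d(\mu_y^M-\mu_x^M)=1-\Gamma(s)+o(\theta)\,.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}(c), $f_s$ satisfies the defining condition of $\cL_\eps$ on the chart. With $\chi=(10-d(x,\cdot)/\eps)_+$, the function $\max\{-\chi,\min\{f_s,\chi\}\}$, extended by zero, is the required member of $\cL_\eps$.

Put $\psi_x=\psi\circ E_x$ and $\psi_y=\psi\circ E_y-1$. Both are $u_1+O(\theta)$ in $C^1$, and $\psi_y=\psi_x-\sigma+o(\theta)$ on $B$. By Lemma~\ref{lem:compare}(a), the integral equals
\[
1+\sum_{j\in\Z}\Av\big[(\mathbf 1_{\{\psi_y\ge s+j\}}-\mathbf 1_{\{\psi_x\ge s+j\}})\,w\big]+\eps^2\Av\big[\lfloor u_1-s\rfloor H(e_1,u)\big]+o(\theta)\,.
\]
Only boundedly many $j$ contribute. On a line parallel to $e_1$, the function $\sigma$ is constant, and the $j$th difference of indicators is supported in an interval $|u_1-s-j|\le C\theta$. If this interval lies in $B$, the integral along the line is $-\sigma+o(\theta)$. The lines for which the interval meets $\partial B$ form a set of measure $o(1)$, and each contributes $O(\theta)$. Thus the $j$th term is $-I[\sigma](s+j)+o(\theta)$, and \eqref{eq:Gamma} completes the proof.
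\end{proof}

\subsection{Bounding $\cW_r$ from above}

In flat space, the only potentials that reach the value $1$ are mixtures of staircases.

\begin{lemma}\label{lem:rigid}
Let $f\in L^\infty(3B)$ satisfy $|f(u)-f(u')|\le1$ for almost every pair with $|u-u'|<1$. Let $t\in[0,1]$, and suppose that $\Av[f(u+te_1)-f(u)]\ge1$. Then $t=1$, and there are a constant $k$ and a probability measure $\nu$ on $[0,1)$ such that
\[
f(u)=k+\int\lfloor u_1-s\rfloor\,d\nu(s)\qquad\text{for almost every }u\in B\,.
\]
\end{lemma}

\begin{proof}
Translation is continuous in $L^1$, so for \emph{every} $h$ with $|h|\le1$ we have $f(u+h)\le f(u)+1$ for almost every $u\in B$. The hypothesis then forces
\begin{equation}\label{eq:period}
f(u+te_1)=f(u)+1\qquad\text{for almost every }u\in B\,.
\end{equation}
If $|h+te_1|\le1$, it follows that
\[
f(u+h)=f(u+h+te_1)-1\le f(u)\qquad\text{for almost every }u\in B\cap(B-h)\,.
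\]
When $t<1$, every sufficiently short $h$ is allowed. Then $f$ is constant on $B$, which contradicts \eqref{eq:period}. Hence $t=1$.

Now all small positive multiples of any $h$ with $h_1<0$ are allowed. So $\partial_hf\le0$ on $B$ in the sense of distributions, and by continuity in $h$ this also holds when $h_1=0$. Thus $f=F(u_1)$ on $B$ for a nondecreasing right-continuous $F$ on $(-1,1)$. By \eqref{eq:period}, $F(s)=F(s-1)+1$ for $0<s<1$. Let $\nu$ be the restriction of $dF$ to $[0,1)$. Its mass is $F(1^-)-F(0^-)=1$, and $dF$ on $(-1,0)$ is the translate of $dF$ on $(0,1)$. This gives the formula.
\end{proof}

\begin{proposition}\label{prop:continuum}
Suppose that $r\le\eps$ and $1-r/\eps=o(\eps^2)$.
\begin{enumerate}
\item[(i)] If $\liminf\tau>0$, then $\limsup\cW_r(x,y)<1$.
\item[(ii)] If $\tau\to0$, then $\cW_r(x,y)=1-\Phi\big(\tau,\eps^2\Ric_x^\rho(v_{xy},v_{xy})\big)+o(\theta)$.
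\end{enumerate}
\end{proposition}

\begin{proof}
Choose $f\in\cL_r$ that attains the supremum up to $\eps^3$, normalized by $f(x)=0$. These functions are uniformly bounded on the chart. It suffices to prove the claims along a further subsequence of an arbitrary subsequence. We may therefore assume that $\tau\to1-t$ and that $f\to f_\infty$ weak-$*$ in $L^\infty(3B)$.

Test the inequality $f(u)-f(u')\le1$ against nonnegative continuous functions with compact support in $\{|u-u'|<1\}$. In the limit, $f_\infty$ satisfies the first hypothesis of Lemma~\ref{lem:rigid}. The densities of $\mu_x^M$ and $\mu_y^M$ converge in $L^1$ to the uniform densities on $B$ and $B+te_1$, so
\[
\cW_r(x,y)\to\Av[f_\infty(u+te_1)-f_\infty(u)]\,.
\]
Lemma~\ref{lem:rigid} now gives (i).

Suppose that $\tau\to0$. Lemma~\ref{lem:stair} gives $\cW_r\ge\cW_\eps\ge1-\min\Gamma-o(\theta)$, which is half of (ii). It also shows that the limit above is at least $1$, so $f_\infty$ is a mixture of staircases on $B$. Put $g=f\circ E_x$ and $h=f\circ E_y-1$. By \eqref{eq:period}, $h\to f_\infty$ weak-$*$ on $B$.

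Fix $\gamma>0$, on which the implied constants may now depend, and define the vector field
\[
\xi(u)=\frac{\eps^2}{2}\big(\langle Au,u\rangle e_1-u_1Au\big)+\tau\,\frac{|u^\perp|^2e_1-u_1u^\perp}{|u^\perp|^2+\gamma}\,.
\]
It satisfies $\xi=O(\theta)$ in $C^2$, and
\begin{equation}\label{eq:xi}
\langle\xi(u),u\rangle=0\,,\qquad \xi_1(u)=\sigma(u)-\frac{\tau\gamma}{|u^\perp|^2+\gamma}\le\sigma(u)\,.
\end{equation}
Its time-one flow $\Psi$ therefore maps $B$ onto $B$, with $\Psi u=u+\xi(u)+O(\theta^2)$ and $\det D\Psi=1+\dv\xi+O(\theta^2)$.

Let $\zeta=1-r/\eps+\theta^{5/4}$, which is $o(\theta)$, and let $u'=\Psi u-\zeta e_1$. By Lemma~\ref{lem:compare}(b) and \eqref{eq:xi}, eventually
\[
d(E_xu,E_yu')\le\eps\big(1-\zeta+O(\theta^{3/2})\big)<r\qquad\text{for all }u\in B\,.
\]
Since $f\in\cL_r$, this means that $h(u')\le g(u)$. Multiply by $w(u)$, integrate over $B$, and change variables to $u'$. The domain changes by a set of measure $O(\zeta)$, and $w=1+O(\eps)$ in $C^1$. We obtain
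\[
\Av[h\,(w-\dv\xi)]\le\Av[g\,w]+o(\theta)\,.
\]
Combining this with Lemma~\ref{lem:compare}(a) gives
\begin{equation}\label{eq:upper}
\cW_r(x,y)-1\le\Av[h\,J]+o(\theta)\,,\qquad J:=\dv\xi+\eps^2H(e_1,u)\,.
\end{equation}

The functions $J/\theta$ lie in a bounded subset of a fixed finite-dimensional space of smooth functions. Hence replacing $h$ by $f_\infty$ in \eqref{eq:upper} costs only $o(\theta)$. Since $\xi$ is tangent to $\partial B$, we have $\Av[J]=0$. The divergence theorem on each set $B\cap\{u_1>s+j\}$, followed by \eqref{eq:xi} and \eqref{eq:Gamma}, gives
\[
\Av\big[\lfloor u_1-s\rfloor J\big]=-\sum_jI[\xi_1](s+j)+\eps^2\Av\big[\lfloor u_1-s\rfloor H(e_1,u)\big]\le-\Gamma(s)+\tau k_\gamma\,,
\]
where
\[
k_\gamma=\frac2{\omega_n}\int_{|u^\perp|<1}\frac{\gamma}{|u^\perp|^2+\gamma}\,du^\perp\,.
\]
Integrating against the measure $\nu$ from Lemma~\ref{lem:rigid}, we conclude that $\cW_r-1\le-\min\Gamma+k_\gamma\theta+o(\theta)$. Since $k_\gamma\to0$ as $\gamma\to0$, this proves (ii).
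\end{proof}

\section{Convergence rate of the graph transport cost}\label{sec:rate}

We now compare $W_1^G$ with $\cW_r$. A uniform law of large numbers cannot be applied directly to \eqref{eq:dual}, because every $\{0,1\}$-valued function is admissible. We first replace an optimal potential by two transforms whose level sets are round. Controlling empirical transport costs through the entropy of such transforms is a known technique; see \cite{HSM,MNW}.

\begin{proposition}\label{prop:sandwich}
Let $r=(1-2\eta)\eps$. With high probability, every edge $(x,y)$ satisfies
\[
\cW_\eps(x,y)-C\eta\le W_1^G(\mu_x^G,\mu_y^G)\le\cW_r(x,y)+C\eta\,.
\]
\end{proposition}

\begin{proof}
For the lower bound, condition on the positions $x,y$ of two given samples, with $d(x,y)<\eps$. Choose $f\in\cL_\eps$ with $f(x)=0$ that attains $\cW_\eps(x,y)$ up to $\eta$. It is admissible in \eqref{eq:dual}, and $|f|\le2$ on $B_x\cup B_y$. By Bernstein's inequality, the sums over $V$ of $\mathbf 1_{B_x}$, $\mathbf 1_{B_y}$, $f\mathbf 1_{B_x}$ and $f\mathbf 1_{B_y}$ are within $C\sqrt{m\log N}$ of $N$ times their $P$-integrals, except with probability $O(N^{-3})$. A union bound over pairs of samples proves the lower bound.

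For the upper bound, assume the conclusions of Lemmas~\ref{lem:count} and \ref{lem:fill}. For $p,q\in M$, let $D(p,q)$ be the least $k\ge1$ for which there is a chain $p=p_0,\dots,p_k=q$ in $M$ with $d(p_{i-1},p_i)<r$ for all $i$. The function $D$ satisfies the triangle inequality, and $D(p,p)=1$. We claim that
\begin{equation}\label{eq:hops}
d_G(p,q)\le D(p,q)\qquad\text{for all }p,q\in V\,.
\end{equation}
Indeed, given a chain, put $z_0=p$. Suppose that $1\le i<k$ and that $z_{i-1}$ is a node with $d(z_{i-1},p_i)<r+\eta\eps$. Lemma~\ref{lem:fill} supplies a node $z_i$ with $d(z_{i-1},z_i)<\eps$ and $d(z_i,p_{i+1})<r+\eta\eps$. Consecutive terms of $z_0,\dots,z_{k-1},q$ are then equal or adjacent, which proves \eqref{eq:hops}.

Let $f\colon V\to\Z$ be optimal in \eqref{eq:dual}, with $f(x)=0$. Define integer-valued functions on $M$ by
\[
f^+(p)=\min_{z\in V}\big(f(z)+D(z,p)\big)\,,\qquad f^-(p)=\max_{q\in M}\big(f^+(q)-D(p,q)\big)\,.
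\]
The definitions and the triangle inequality give $f^-\le f^+$ and $f^+(q)-f^-(p)\le D(p,q)$. Hence every Borel function between $f^-$ and $f^+$ belongs to $\cL_r$. On $V$ we have $f^-\le f$ by definition and $f\le f^+$ by \eqref{eq:hops}. It follows that $f^\pm=O(1)$ on $B_x\cup B_y$. Finally, each set $\{D(q,\cdot)\le k\}$ is a possibly empty union of $d$-balls of radius $r$. So all sets $\{f^+\le k\}$ and $\{f^-\ge k\}$ are round.

Let $\chi=\mathbf 1_{B_y}/\deg(y)-\mathbf 1_{B_x}/\deg(x)$. Let $\tilde f$ equal $f^+$ where $\chi>0$ and $f^-$ elsewhere. Then $\tilde f\in\cL_r$, and
\[
W_1^G(\mu_x^G,\mu_y^G)=\sum_{z\in V}f(z)\chi(z)+O(1/m)\le\sum_{z\in V}\tilde f(z)\chi(z)+O(1/m)\,.
\]
The function $\chi$ is constant on each of $B_x\setminus B_y$, $B_y\setminus B_x$ and $B_x\cap B_y$. Thus $\tilde f\chi$ is a linear combination, with boundedly many coefficients of size $O(1/m)$, of indicators of sets covered by Lemma~\ref{lem:count}. The last sum is therefore
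\[
N\int\tilde f\chi\,dP+O(\eta)=\int\tilde f\,d(\mu_y^M-\mu_x^M)+O(\eta)\le\cW_r(x,y)+O(\eta)\,.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The curvature of an edge}

\begin{theorem}\label{thm:edge}
Let $0<\alpha<\alpha_n$. For every $\gamma>0$ there are $\tau_0\in(0,1/2)$ and $c_0>0$ such that, with high probability, every edge $(x,y)$ satisfies
\begin{align*}
\big|\kappa(x,y)-\Phi\big(\tau_{xy},\eps^2\Ric_x^\rho(v_{xy},v_{xy})\big)\big|&\le\gamma\,(\tau_{xy}+\eps^2)&&\text{if }\tau_{xy}\le\tau_0\,,\\
\kappa(x,y)&\ge c_0&&\text{if }\tau_{xy}>\tau_0\,.
\end{align*}
\end{theorem}

\begin{proof}
Since $\eta=o(\eps^2)$, Proposition~\ref{prop:continuum} applies with $r=\eps$ and with $r=(1-2\eta)\eps$. For both choices, there is $\tau_0$ such that, for all large $N$, the quantity $1-\cW_r$ satisfies the first estimate with $\gamma/2$ in place of $\gamma$ at all pairs with slack at most $\tau_0$. Otherwise a sequence of counterexamples would contradict part (ii). In the same way, part (i) gives $c_0>0$ such that $1-\cW_r\ge2c_0$ at all pairs with larger slack, for all large $N$. Now apply Proposition~\ref{prop:sandwich}.
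\end{proof}

\begin{remark}\label{rem:constants}
For $k\ge2$, the function $Q_k(s)=\pi_k(s)+\pi_k(1-s)$ is continuous and positive on $[0,1]$, and it has mean $1$. It is not constant, because $Q_k(1/2)/Q_k(0)=2(3/4)^{(k-1)/2}\ne1$. Hence $0<a_n<1<b_n$. For $n=3$ one finds $Q_5(s)=\frac{15}{16}(1+2s^2(1-s)^2)$. In high dimensions the asymmetry is severe: $b_n\ge Q_{n+2}(0)\sim\sqrt{n/2\pi}$, while $a_n\le Q_{n+2}(1/2)$ is exponentially small.
\end{remark}

Recall that $\lambda(x)$ is the least eigenvalue of $\Ric^\rho_x$.

\begin{theorem}\label{thm:min}
If $0<\alpha<\alpha_n$, then
\[
\max_{x\in V}\Big|\eps^{-2}\min_{y\sim x}\kappa(x,y)-\Phi(0,\lambda(x))\Big|\inp0\,.
\]
\end{theorem}

\begin{proof}
The function $\Phi$ is Lipschitz, positively homogeneous, and increasing in $K$. It also satisfies $\Phi(\tau,K)\ge\tau\min Q_n+\Phi(0,K)$. Fix a small $\gamma<\min Q_n$. By Theorem~\ref{thm:edge}, with high probability every edge has $\kappa(x,y)\ge\eps^2(\Phi(0,\lambda(x))-\gamma)$.

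Conversely, let $v$ be a unit eigenvector for $\lambda(x)$, and put $z=\exp_x((2-\gamma^2)\eps v)$. Consider
\[
Y=(B_x\cap B_z)\setminus\{q:d(x,q)<(1-\gamma\eps^2)\eps\}\,.
\]
We have $NP(Y)\ge c_\gamma m\eps^2$ for some $c_\gamma>0$, and $\eta=o(\eps^2)$. By Lemma~\ref{lem:count}, with high probability $Y$ contains a node $y$, simultaneously for all $x$. This node has $\tau_{xy}\le\gamma\eps^2$, and $v_{xy}=v+O(\gamma)$ by Lemma~\ref{lem:lens}. Theorem~\ref{thm:edge} gives $\kappa(x,y)\le\eps^2(\Phi(0,\lambda(x))+C\gamma)$. Since $\gamma$ was arbitrary, the result follows.
\end{proof}

\begin{corollary}\label{cor:GH}
If $M$ has positive Ricci curvature, then there are finite simple graphs $G_N$, numbers $\eps_N\to0$, and $c>0$ such that $\kappa\ge c\eps_N^2$ on every edge of $G_N$, and $(G_N,\eps_Nd_G)$ converges to $(M,d_M)$ in the Gromov--Hausdorff sense.
\end{corollary}

\begin{proof}
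Take $\rho$ constant, $d=d_M$, and $\alpha<\alpha_n$. With high probability, the curvature bound holds by Theorem~\ref{thm:min}, the nodes are $\eps$-dense by Lemma~\ref{lem:count}, and $d_M\le\eps d_G\le d_M/(1-2\eta)+\eps$ by \eqref{eq:hops}.
\end{proof}

\begin{corollary}\label{cor:mean}
Let $0<\alpha<\alpha_n$. There is $c>0$ such that, with high probability, $\deg(x)^{-1}\sum_{y\sim x}\kappa(x,y)\ge c$ at every node. In particular, no positive rescaling of this mean converges to $S$ where $S$ is negative.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:count}, a fraction $2^{-n}+o(1)$ of the edges at each node have slack greater than $1/2$. These have $\kappa\ge c_0$ by Theorem~\ref{thm:edge}. All other edges have $\kappa\ge-C\eps^2$ by Theorem~\ref{thm:min}.
\end{proof}

\subsection{Proof that taut scalar curvature converges to scalar curvature}

\begin{theorem}\label{thm:main}
If $0<\alpha<\alpha_n$ and $x_N$ is a uniformly chosen node, then
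\[
\max_{(x,y,z)\ \mathrm{taut}}\big|\eps^{-2}R(x,y,z)-\Ric_x(v_{xy},v_{xy})\big|\inp0\,,\qquad \eps^{-2}\TSC(x_N)-S(x_N)\inp0\,.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:straight}, all taut paths have $\tau_{xy}=o(\eps^2)$ with high probability. Theorem~\ref{thm:edge} then gives
\[
\eps^{-2}\kappa(x,y)-\Phi\big(0,\Ric_x^\rho(v_{xy},v_{xy})\big)\inp0
\]
uniformly over taut paths. The map $\kappa\mapsto2(n+2)\hat\kappa$ is Lipschitz, positively homogeneous, and inverse to $\Phi(0,\cdot)$. Hence
\[
2(n+2)\eps^{-2}\hat\kappa(x,y)-(\Ric_x-2\nabla^2\log\rho)(v_{xy},v_{xy})\inp0\,,
\]
again uniformly. By Lemma~\ref{lem:straight}, the degree term in $R$ cancels the Hessian. This proves the first claim. The second follows from the first and Lemma~\ref{lem:trace}.
\end{proof}

\subsection{The exponent $\alpha_n$ is sharp}

Beyond $\alpha_n$, two different effects overwhelm the curvature. For $n\le3$, ordinary fluctuations of a fixed staircase suffice. For $n\ge4$, the staircase can be improved at individual nodes that lie opposite gaps in the sample.

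\begin{theorem}\label{thm:sharp}
Let $\alpha_n<\alpha<1/n$. There is $c>0$ such that, with high probability, some edge has $\kappa(x,y)\le-c\delta$. Consequently, $\eps^{-2}\min_{(x,y)\in E(G_N)}\kappa(x,y)\to-\infty$ in probability.
\end{theorem}

\begin{proof}
Fix $o\in M$, and let $\Pi$ be a Poisson process of intensity $NP$ on the chart at $o$. We show that, for large $N$ and with probability at least $c$, the graph on $\Pi$ has an edge with $|x|\le1$ and $\kappa(x,y)\le-c\delta$. The constant will not depend on $o$. This suffices. Indeed, a neighbor of $x$ is at most three hops from a neighbor of $y$, so $\kappa(x,y)$ depends only on the nodes in $10B$. Poisson approximation on $k$ disjoint charts then bounds the probability of failure in $G_N$ by $(1-c)^k+o(1)$, for every fixed $k$.

Let $x$ be the point of $\Pi$ nearest to $o$, and let $y$ be the neighbor of $x$ with $d(x,y)$ largest. With high probability both exist and $|x|\le1$. Each is found by growing a region until it first meets $\Pi$. The explored region is
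\[
U=\{q:d(o,q)<d(o,x)\}\cup\{q:d(x,y)<d(x,q)<\eps\}\,.
\]
Given $x$ and $y$, the remaining points form a Poisson process outside $U$. Moreover, $NP(U)$ is stochastically dominated by a sum of two standard exponential variables. In particular $\tau_{xy}=O_\p(1/m)$, so $\theta=o_\p(\delta)$ by \eqref{eq:regimes}. Remove $x$ and $y$, and fill $U$ with fresh Poisson points. This gives a Poisson process $\Pi'$ that is independent of $(x,y)$ and differs from $\Pi$ in $O_\p(1)$ points.

Let $f=\lfloor\psi-1/2\rfloor$, with $\psi$ from Lemma~\ref{lem:compare}, and use the chart at $x$ from now on. The function $f$ changes by at most $1$ along each edge relevant to $\kappa(x,y)$. Lemma~\ref{lem:stair} gives $\int f\,d(\mu_y^M-\mu_x^M)=1+o_\p(\delta)$. Linearizing the two sample means, we obtain
\begin{equation}\label{eq:clt}
\int f\,d(\mu_y^G-\mu_x^G)=1+\sum_{z\in\Pi'}\phi(z)+o_\p(\delta)\,,
\end{equation}
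where
\[
\phi=\frac{(f-\int f\,d\mu_y^M)\mathbf 1_{B_y}}{NP(B_y)}-\frac{(f-\int f\,d\mu_x^M)\mathbf 1_{B_x}}{NP(B_x)}\,.
\]
Given $x$ and $y$, the sum has mean zero, and $|\phi|\le C/m$. Its variance lies between $c/m$ and $C/m$, because $f$ takes each of the values $0$ and $1$ on a fixed positive proportion of $B_y\setminus B_x$.

If $n\le3$, then $\delta=m^{-1/2}$. By the central limit theorem, \eqref{eq:clt} exceeds $1+\delta$ with probability bounded away from zero, and then $\kappa(x,y)\le-\delta$.

If $n\ge4$, then $\delta=m^{-2/(n+1)}$ and $m^{-1/2}=o(\delta)$, so \eqref{eq:clt} is $1+o_\p(\delta)$. Consider the slab
\[
\Sigma=B_y\cap\{3/2-\delta\le\psi<3/2\}\,.
\]
It is disjoint from $B_x$, the function $f$ vanishes on it, and $NP(\Sigma)$ has order $m\delta\to\infty$. Call $z\in\Pi'\cap\Sigma$ \emph{free} if the cap $B_z\cap\{\psi<1/2\}$ contains no point of $\Pi'$. This cap lies in a Euclidean spherical cap of height $O(\delta+\eps^2)=O(\delta)$ near the plane $u_1=1/2$. Hence it contains neither $x$ nor $y$, and its expected number of points is $O(m\delta^{(n+1)/2})=O(1)$.

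Let $F$ be the number of free points. The Mecke formula gives $\E F\ge cm\delta$, and $F\le\#(\Pi'\cap\Sigma)$ gives $\E F^2\le C(m\delta)^2$. By the Paley--Zygmund inequality, $F\ge cm\delta$ with probability at least $c$. All neighbors of a free point have $f\in\{0,1\}$. We may therefore raise $f$ from $0$ to $1$ at all free points of $\Pi$ at once, and it still changes by at most $1$ along edges. This increases \eqref{eq:clt} by $(F-O_\p(1))/\deg(y)$. Thus $\kappa(x,y)\le-c\delta$ with probability bounded away from zero.
\end{proof}

\section{Conclusions}

On a sufficiently dense unweighted geometric graph, most edges are positively curved whatever the manifold. The Ricci tensor appears at leading order on the edges of nearly maximal length, and these edges determine the curvature lower bound of the graph. Uniqueness of shortest paths identifies enough of them to recover scalar curvature. The resulting statistic needs no distance estimates, and the second fundamental form of an embedding does not enter its limit.

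Several questions remain open. We have not treated the critical case $\alpha=\alpha_n$. Theorem~\ref{thm:sharp} shows that Theorems~\ref{thm:edge} and \ref{thm:min} fail beyond $\alpha_n$, but it does not rule out other estimators of curvature on sparser graphs, and we have not proved that $\TSC$ itself fails there. It would also be useful to treat $k$-nearest-neighbor graphs with nonuniform density, where the connection threshold varies at first order across an edge.

\appendix

\section{Technical Details}\label{sec:appendix}

Fix a deterministic set $\mathcal O\subset M$ of $O(\eps^{-n})$ points that is $\eps$-dense for $d_M$. We work in the charts at these points. By \eqref{eq:chart}, a $d$-ball with radius in $[\eps/2,\eps]$ and center in $10B$ is a smooth convex domain with principal curvatures less than $3$. By Blaschke's rolling theorem \cite[Section 3.2]{Sch}, it is a union of open Euclidean balls of radius $1/4$.

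\begin{proof}[Proof of Lemma~\ref{lem:count}]
Every set $Y$ in the statement lies in $5B$ in the chart at some $o\in\mathcal O$. On $5B$, each round set agrees with a union of open Euclidean balls of radius $1/4$. Let $\mathcal Y$ be the class of Boolean combinations of three such unions, intersected with $5B$.

A \emph{$\beta$-bracket} for $Y$ is a pair of Borel sets $Y^-\subset Y\subset Y^+$ such that $Y^+\setminus Y^-$ has Lebesgue measure at most $\beta$. We claim that, for $0<\beta\le1$, the class $\mathcal Y$ is covered by $\exp(C\beta^{-(n-1)/2})$ such brackets.

Bronshtein's theorem \cite{Bro} states that the compact convex subsets of a fixed ball in $\R^n$ have a Hausdorff $\beta$-net of that cardinality. Inner and outer parallel bodies turn this net into $O(\beta)$-brackets. Now divide the centers of our Euclidean balls into boundedly many groups, each contained in a fixed ball of radius $1/8$. Consider one nonempty group, and move the center of its fixed ball to the origin. Every ball of the group contains $\frac18B$. The inversion $u\mapsto u/|u|^2$ maps the complement of each such ball, including infinity, to a closed ball inside $8\overline B$. It therefore maps the complement of their union to a compact convex set. Inversion is bi-Lipschitz on $\{1/8\le|u|\le12\}$, so brackets for convex sets pull back to brackets for the union. Taking boundedly many unions, intersections and complements changes only the constants. This proves the claim.

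We finish with a standard chaining argument. Put $\delta_0=m^{-2/(n+1)}$, and let $k$ be the least integer with $2^{-k}\le\delta_0$. For $Y\in\mathcal Y$, let $Y_j\subset5B$ be the upper set of its $2^{-j}$-bracket, so that
\[
\mathbf 1_{Y_k}=\mathbf 1_{Y_0}+\sum_{j=1}^k(\mathbf 1_{Y_j}-\mathbf 1_{Y_{j-1}})\,.
\]
Counting the choice of $o$, there are at most $e^{CK_j}$ possibilities for the $j$th term, where $K_j=2^{j(n-1)/2}+\log N$. Each is bounded by $1$, and its sum over $V$ has variance at most $Cm2^{-j}$. By Bernstein's inequality and a union bound, with high probability all of these sums differ from their means by at most
\[
C\big(\sqrt{m2^{-j}K_j}+K_j\big)\le C\big(\sqrt{m\log N}+m\delta_0\big)\,.
\]
Here we used $\delta_0^{-(n-1)/2}=m\delta_0$. Since $k=O(\log N)$ and $NP(Y_k\setminus Y)\le Cm\delta_0$, we get $\#(V\cap Y)\le NP(Y)+Cm\eta$. The lower sets of the brackets give the reverse inequality.
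\end{proof}

The next proof uses thin lenses, in the spirit of the hop-distance estimates of \cite{DMPP} for the plane.

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Work in the chart at a point $o\in\mathcal O$ within $\eps$ of $q$. There are Euclidean balls of radius $1/4$ that contain $q$ and lie in $\{d(p,\cdot)<r\}$ and $\{d(p',\cdot)<r'\}$, respectively. Move their centers by at most $\eta/8$ to a fixed grid of mesh $c\eta$, and increase their radii to $1/4+\eta/4$. The new balls lie in $\{d(p,\cdot)<r+\eta\eps\}$ and $\{d(p',\cdot)<r'+\eta\eps\}$. Their centers are at most $1/2+\eta/4$ apart, so their intersection is a lens of thickness at least $\eta/4$ and of measure at least $c\eta^{(n+1)/2}$.

The expected number of nodes in this lens is at least $cm\eta^{(n+1)/2}\ge c(\log N)^3$. So it contains fewer than two nodes with probability at most $e^{-c(\log N)^3}$. The number of choices of $o$ and of the two grid points is polynomial in $N$, and a union bound completes the proof.
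\end{proof}

\end{document}
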